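# Sharp Limits on Reusing Sampling Noise across Stochastic Policies in Continuous-time Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jia, Ouyang and Zhang showed that a stochastic policy executed on a grid of mesh $h$ can be evaluated to within $O(h^{1/2})$ using one frozen sequence of sampling noises. Their theorem concerns a policy fixed in advance, whereas a learning algorithm chooses its policy after being exposed to the noise. We determine how far the theorem can be made uniform when the volatility is uncontrolled and uniformly elliptic, and the actions depend smoothly on Gaussian noise. The order $1/2$ holds simultaneously for all policies that are $\alpha$-Hölder in time and merely measurable in the state if and only if $\alpha>1/2$. For stationary policies on a horizon $T$, the uniform error has exact order $\min\{1,h^{1/2}T^{1/4}\}$ in every dimension $d\ge2$, although each single policy has error $O(h^{1/2})$ for all $T$. The lower bound comes from policies that use one coordinate of the state as a clock. The upper bound uses no measure of the complexity of the policy as a function of the state.

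## 1. Introduction

### Stochastic policies in continuous-time RL

The exploratory framework of continuous-time reinforcement learning (RL) [19] describes a stochastic policy by a diffusion whose coefficients are averaged over the actions. An agent cannot run this diffusion. Instead it draws a random number $\xi_i$ at each point of a grid of mesh $h$, converts it into an action, and holds that action for one step. Jia, Ouyang and Zhang [10] measured the error of this procedure under several criteria.

### Reuse of the sampling noise

One of their results says that the sequence $\xi=(\xi_i)$ need not be redrawn between episodes. Averaging over the Brownian motion alone gives the value of a policy to within $O(h^{1/2})$, with high probability in $\xi$ [10, Theorem 4.3]. This is the source of the improved sample complexity in [10, Corollary 4.1].

The exceptional event in that theorem depends on the policy. A policy trained on episodes that share $\xi$ depends on $\xi$, and may have learned to exploit it. This raises two questions.

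**Q1.** For which policy classes does the order $1/2$ hold for all policies at once?

**Q2.** Over how long a horizon does frozen noise remain accurate for every stationary policy?

### Our contributions

We compare the value under frozen noise with the value under fresh noise. The volatility is uncontrolled and uniformly elliptic.

- The order $1/2$ holds uniformly over all policies that are $\alpha$-Hölder in time with $\alpha>1/2$, however they depend on the state. At the exponent $\alpha=1/2$ of [10, H.6], the uniform error is at least $ch^{1/2}\log(1/h)$. For $\alpha<1/2$ it is at least $ch^\alpha$ (Theorem 4.1).

- For stationary policies the uniform error has exact order $\min\{1,h^{1/2}T^{1/4}\}$ (Theorem 4.2). Frozen noise is therefore uniformly accurate exactly when $T\ll h^{-2}$. A single policy has no such restriction (Proposition 4.1). The worst case is already attained by $2^{\lfloor\sqrt T\rfloor}$ smooth Gaussian policies in one linear environment.

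- On a unit horizon with volatility $\varsigma$, there is a range $h^{1/2}\ll\varsigma\lesssim h^{1/3}$ in which every policy is evaluated accurately, but policy search overfits by a constant (Corollary 5.2).

Examples 4.1–4.3 show that the assumptions on the volatility and on the sampler cannot be dropped.

### Our approaches and key technical challenges

To exploit a known noise sequence, a policy must know the time. A stationary policy can only read the time from the state. A coordinate with unit drift and unit volatility tells the time to within $\sqrt T$, so it resolves about $\sqrt T$ time windows. Fitting one parameter per window gives the lower bound.

The difficulty is to exclude every other mechanism, including policies that use the frozen noise itself to correct their clock. The class of Borel policies is not totally bounded, so covering it is not an option.

We write the frozen-noise value as an inner product of two vectors. One depends only on the environment and the policy, and has bounded norm. The other depends only on $\xi$. To construct them, we cut time into blocks of random lengths and split off a part of each block's transition kernel that does not depend on the block's length. These splittings hide the position of later steps within $\xi$. The variance of the second vector is then controlled by the time a one-dimensional random walk spends at zero.

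### Most related works

The closest results are [10, Theorem 4.3] and its linear-quadratic predecessor [18, Theorem 2.2]. Both treat one policy at a time, as do the convergence theorems in [5, 7]. The work [17] studies the discretization error between regularized RL and continuous-time control.

Ng and Jordan [14] freeze all sources of randomness for policy search, and their uniform bounds depend on the complexity of the policy class. Javeed and Milz [9] sample the system noise in discretized control problems and prove dimension-dependent lower bounds. Chen et al. [8] study one realization of a random product formula for a fixed Hamiltonian. Mou [13] uses ellipticity for a different statistical purpose, value function approximation. We know of no earlier frozen-noise bound that is uniform over measurable feedback policies, or of the threshold $T\asymp h^{-2}$.

Several ingredients are borrowed. Kernel splitting is due to Nummelin [15]. The principle that overlapping powers of a kernel make a chain forget the time goes back to [16]. Computing a second moment through the overlap of two paths is standard for directed polymers [6] and in detection problems [1]. Limits on the precision of Brownian clocks are familiar in physics [3].

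### Organization of the paper

Section 2 recalls the result of [10], and Section 3 defines the uniform error. Section 4 states the main results, and Section 5 gives applications. Section 6 contains the proofs, with four lemmas deferred to Appendix A.

## 2. Preliminary

Let $T\ge1$, $h=T/n$ and $t_i=ih$. Let $W$ be a $d$-dimensional Brownian motion, and let $\xi_0,\dots,\xi_{n-1}$ be independent $\mathcal N(0,I_k)$ vectors, independent of $W$. A policy is given by a sampler $\phi(t,x,u)$. Its *sampled dynamics* are

$$
dX_s=b\big(X_s,\phi(t_i,X_{t_i},\xi_i)\big)\,ds+\sigma(X_s)\,dW_s,\qquad s\in[t_i,t_{i+1}),\quad X_0=x_0. \tag{2.1}
$$

The *aggregated dynamics* $\widetilde X$ have the same volatility and the drift $\tilde b(t,x)=\mathbb E\,b(x,\phi(t,x,\xi_0))$.

Write $\mathbb E^W=\mathbb E[\,\cdot\mid\xi]$. For a fixed policy and regular data, [10, Theorem 4.3] gives

$$
\big|\mathbb E^Wf(X_T)-\mathbb Ef(\widetilde X_T)\big|\le Ch^{1/2}\big(1+\sqrt{\log(2/\varrho)}\big)
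$$

with probability at least $1-\varrho$. The error has two parts. The bias $\mathbb Ef(X_T)-\mathbb Ef(\widetilde X_T)$ is present even when the noise is redrawn. The fluctuation $\mathbb E^Wf(X_T)-\mathbb Ef(X_T)$ is the cost of freezing it. We study the fluctuation, and return to the bias in Section 5.1.

## 3. Probabilistic Setup for the Uniform Error

A *system* is a triple $(b,\sigma,\phi)$ of Borel functions. Put

$$
\beta(t,x,y,u)=b(x,\phi(t,y,u)).
$$

Fix $\Lambda\ge1$ and $m=\lfloor k/2\rfloor+1$.

**H.1.** The function $\sigma$ is $\Lambda$-Lipschitz, and $\Lambda^{-1}I\le\sigma\sigma^\top\le\Lambda I$.

**H.2.** The function $\beta$ is $C^m$ in $u$, and $|\partial_u^\nu\beta|\le\Lambda(1+|u|)$ for $|\nu|\le m$.

**H.3.** For $|\nu|\le m$,
$$
|\partial_u^\nu\beta(t,x,y,u)-\partial_u^\nu\beta(t',x,y,u)|\le\Lambda(1+|u|)|t-t'|^\alpha .
$$

Let $\mathfrak S_\alpha$ be the class of systems satisfying H.1–H.3. Let $\mathfrak S_{\rm st}$ be the class of systems satisfying H.1–H.2 whose sampler does not depend on $t$. Given $\xi$, the drift in (2.1) is bounded, so Girsanov's theorem gives a weak solution that is unique in law.

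**Example 3.1 (Gaussian policies).** Let $\phi(t,x,u)=\mu(t,x)+\Sigma(t,x)u$, where $\mu,\Sigma$ are bounded Borel functions, uniformly $\alpha$-Hölder in $t$. Suppose that $b(\cdot,0)$ and the action derivatives of $b$ of orders $1,\dots,m+1$ are bounded. Then H.2 and H.3 hold for some $\Lambda$. They still hold if the action is passed through $\tanh$.

**Definition 3.1.** The *uniform error* of a class $\mathfrak S$ is

$$
\Gamma(\mathfrak S)=\sup\big|\mathbb E^Wf(X_T)-\mathbb Ef(X_T)\big|.
$$

The supremum is over all systems in $\mathfrak S$, all $x_0\in\mathbb R^d$, and all $1$-Lipschitz $f$ with $|f|\le1$. We write $\Gamma^{\rm TV}(\mathfrak S)$ when all Borel $f$ with $|f|\le1$ are allowed.

Each term in the supremum is continuous in $\xi$, so these are random variables. We write $\|\cdot\|_p$ for the $L^p$ norm of a random variable.

## 4. Uniform Error Estimates for the Sampled Dynamics

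### 4.1. Time-dependent policies

**Theorem 4.1.**

1. If $\alpha\in(1/2,1]$, there is $C=C(d,k,\Lambda,\alpha,T)$ such that
$$
\|\Gamma(\mathfrak S_\alpha)\|_2\le Ch^{1/2}.
$$

2. If $\alpha\in(0,1/2]$ and $T=1$, there is $c=c(\alpha)>0$ such that, for all small $h$,
$$
\mathbb E\,\Gamma(\mathfrak S_\alpha)\ge
\begin{cases}
c\,h^{1/2}\log(1/h),&\alpha=1/2,\\
c\,h^\alpha,&\alpha<1/2.
\end{cases}
$$

*Proof.* See Sections 6.1 and 6.3. ∎

The policies used in part 2 act in one environment, have bounded actions, and have the same aggregated dynamics. Hence [10, Theorem 4.3] applies to each of them with the same constant.

### 4.2. Stationary policies

For a single stationary policy, the horizon plays no role.

**Proposition 4.1.** There is $C=C(d,k,\Lambda)$ such that, for every system in $\mathfrak S_{\rm st}$, every $T\geq 1$ and every bounded Borel $f$,

$$
\operatorname{Var}\big(\mathbb E^Wf(X_T)\big)\le Ch\operatorname{Var}\big(f(X_T)\big).
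$$

*Proof.* See Section 6.4. ∎

Choosing the policy after the noise multiplies the error by a factor of exact order $T^{1/4}$, until the error reaches order one.

**Theorem 4.2.** Let $d\ge2$. There are $c,C>0$, depending only on $d,k,\Lambda$, such that for all $T\ge1$ and $h\le1/4$,

$$
c\min\{1,h^{1/2}T^{1/4}\}\le\mathbb E\,\Gamma(\mathfrak S_{\rm st})\le\|\Gamma(\mathfrak S_{\rm st})\|_2\le C\min\{1,h^{1/2}T^{1/4}\}.
$$

Moreover,

$$
\|\Gamma^{\rm TV}(\mathfrak S_{\rm st})\|_2\le Ch^{1/2}\big(\sqrt T+\log(1/h)\big)^{1/2}.
$$

Both upper bounds also hold for $d=1$.

*Proof.* See Sections 6.1 and 6.3. ∎

The lower bound uses only the environment and reward

$$
dX^1=dt+dW^1,\qquad dX^2=a\,dt+dW^2,\qquad X_0=0,\qquad f(x)=\tanh x_2, \tag{4.1}
$$

with Gaussian samplers $\phi(x,u)=s(x_1)u$. In both theorems, the policies in the lower bound satisfy $\mathbb Ef(X_T)=\mathbb Ef(\widetilde X_T)=0$. The lower bounds therefore also apply to the error considered in [10].

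### 4.3. The role of the assumptions

In the following examples $T=1$.

**Example 4.1 (Degenerate volatility).** Remove $W^1$ from (4.1), so that $X^1_t=t$. Given $\xi$, choose $s$ with $s(t_i)=\mathbf 1_{\{\xi_i>0\}}$. Under the frozen noise, $X^2_1=W^2_1+h\sum_i\xi_i^+$, and the last term tends to $(2\pi)^{-1/2}$. Under fresh noise the value is zero by symmetry. The uniform error does not vanish.

**Example 4.2 (Controlled volatility).** Ellipticity of the aggregated dynamics is not enough. Let $d=k=2$ and

$$
dX=e_2\,dt+a\,dW^1,\qquad X_0=0,\qquad \phi(x,u)=O(x_2)u,
$$

where $O(x_2)$ is an orthogonal matrix. The aggregated dynamics are a planar Brownian motion with drift. Take $f(x)=\cos(x_2-1)$. Under fresh noise, every such sampler has value $(1+h)^{-n/2}\le2^{-1/2}$. Given $\xi$, choose $O$ so that $O(t_i)\xi_i=|\xi_i|e_1$. By induction $X^2_t=t$, so the frozen value is $1$.

**Example 4.3 (Rough dependence on the noise).** Suppose H.2 is required only up to an order $m'<k/2$. Take $dX=a\,dt+dW$, $X_0=0$ and $f=\tanh$. Following Bakhvalov [2], divide $[0,1]^k$ into at least $2n$ cubes of side $\delta\asymp n^{-1/k}$. Let $\phi(u)\ge0$ have a bump of height $c\delta^{m'}$ on each cube that contains no $\xi_i$, and vanish elsewhere. The frozen value is zero, while the fresh value is at least $c'\delta^{m'}$. The uniform error is thus at least of order $h^{m'/k}\gg h^{1/2}$.

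**Remark 4.1.** Our upper bounds are in $L^2$, whereas the single-policy bound in [10] has Gaussian tails. They do not cover samplers that are discontinuous in $u$, or controlled volatility that is uniformly elliptic for every action. We also do not prove the stationary lower bound for $d=1$.

## 5. Applications

### 5.1. Policy search with frozen noise

For additive noise, the bias can be included at no cost in the order.

**Corollary 5.1.** Let $\alpha\in(1/2,1]$ and $\sigma=I$, and let $b$ be $\Lambda$-Lipschitz in $x$. Fix $x_0$ and a $1$-Lipschitz $f$ with $|f|\le1$. Let $\Pi$ be any set of samplers with $(b,I,\phi)\in\mathfrak S_\alpha$. Write $J(\xi,\phi)=\mathbb E^Wf(X_T)$ and $\tilde J(\phi)=\mathbb Ef(\widetilde X_T)$. Then

$$
\Delta:=\sup_{\phi\in\Pi}|J(\xi,\phi)-\tilde J(\phi)|\quad\text{satisfies}\quad\|\Delta\|_2\le C(d,k,\Lambda,\alpha,T)\,h^{1/2}.
$$

In particular, every $\varepsilon$-maximizer $\hat\phi$ of $J(\xi,\cdot)$ over $\Pi$ satisfies $\sup_\Pi\tilde J-\tilde J(\hat\phi)\le\varepsilon+2\Delta$.

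Thus $O(\varepsilon^{-2})$ Gaussian vectors, drawn once, supply all the action noise needed to compare the policies in $\Pi$ to accuracy $\varepsilon$. The number of episodes needed to average over $W$ is a separate matter.

### 5.2. Small volatility

**Corollary 5.2.** Let $d\ge2$, $\varsigma\in(0,1]$ and $h\le\varsigma^2/4$. Consider $dX=b(X,a)\,dt+\varsigma\,dW$ on $[0,1]$. Allow all stationary $(b,\phi)$ satisfying H.2, and all $\varsigma^{-2}$-Lipschitz rewards bounded by $1$. The expected uniform error has exact order

$$
\min\{1,h^{1/2}\varsigma^{-3/2}\}.
$$

For each single system and reward, the error is $O(h^{1/2}\varsigma^{-1})$ in $L^2$.

Both corollaries are proved in Section 6.4.

## 6. Proofs of Main Results

### 6.1. Proofs of the lower bounds in Theorems 4.1 and 4.2

Let $\mathsf N$ be a standard normal variable, and put $G(z)=\mathbb E\tanh(\sqrt T(z+\mathsf N))$. Then $G(0)=0$. Gaussian integration by parts gives

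$$
G'(0)=\mathbb E[\mathsf N\tanh(\sqrt T\mathsf N)]\ge c_0:=\mathbb E[\mathsf N\tanh\mathsf N]>0,\qquad |G''|\le\mathbb E|\mathsf N^2-1|\le2.
$$

Hence every random variable $Z$ with $\mathbb EZ\ge0$ satisfies

$$
\mathbb EG(Z)\ge c_0\,\mathbb EZ-\mathbb EZ^2. \tag{6.1}
$$

Unused coordinates can always be added, so we take $k=1$ and the smallest admissible $d$.

*Proof of the lower bound in Theorem 4.2.* Consider (4.1), and put $\gamma=h^{1/2}T^{1/4}$ and $M=\lfloor\sqrt T\rfloor$. Fix a smooth $\zeta:\mathbb R\to[0,1]$ that is supported in $(0,1)$ and equals $1$ on $[1/4,3/4]$. For $\lambda\in(0,1]$ and signs $\epsilon_j$, define

$$
\zeta_j(z)=\zeta(z/\sqrt T-j),\qquad s=\frac\lambda3\Big(2+\sum_{j=0}^{M-1}\epsilon_j\zeta_j\Big),\qquad \phi(x,u)=s(x_1)u .
$$

These systems belong to $\mathfrak S_{\rm st}$. For fixed signs, $\mathbb Ef(X_T)=0$, because changing the sign of $(\xi,W^2)$ changes the sign of $X^2$. The frozen value is $\mathbb E^WG(Z)$, where

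$$
Z=\frac{\lambda}{3\sqrt T}\Big(2h\sum_i\xi_i+\sum_j\epsilon_jZ_j\Big),\qquad Z_j=h\sum_i\xi_i\,\zeta_j(t_i+W^1_{t_i}).
$$

Choose $\epsilon_j=\operatorname{sign}\mathbb E^WZ_j$, which is a function of $\xi$ alone.

At least $\sqrt T/(4h)$ grid points lie in $[(j+\frac14)\sqrt T,(j+\frac34)\sqrt T]$. This interval extends at least $\sqrt T/4$ to one side of each such point $t_i$. Since $t_i\le T$,

$$
\mathbb E\,\zeta_j(t_i+W^1_{t_i})\ge\mathbb P(0\le\mathsf N\le1/4).
$$

So $\mathbb E^WZ_j$ is a centered Gaussian variable with variance at least $ch\sqrt T$. As $M\ge\sqrt T/2$, we obtain $\mathbb EZ\ge c_1\lambda\gamma$ for an absolute constant $c_1>0$.

The $\zeta_j$ have disjoint supports, so $\sum_j\mathbb EZ_j^2\le hT$. By the Cauchy–Schwarz inequality,

$$
\|Z\|_2\le\frac{\lambda}{3\sqrt T}\big(2\sqrt{hT}+\sqrt{MhT}\big)\le\lambda\gamma .
$$

Now (6.1) gives $\mathbb E\,\Gamma(\mathfrak S_{\rm st})\ge c_0c_1\lambda\gamma-\lambda^2\gamma^2$. Take $\lambda=\min\{1,c_0c_1/(2\gamma)\}$. ∎

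*Proof of Theorem 4.1(2).* Take $dX=a\,dt+dW$, $X_0=0$, $f=\tanh$ and $\phi(t,x,u)=s(t)\sin u$. The fresh value is again zero. Let $\Delta_{jl}$ be the tent function of height one on $[l2^{-j},(l+1)2^{-j}]$, and put

$$
s=c_\alpha\sum_{0\le j\le\log_2(n/4)}2^{-j\alpha}\sum_{l=0}^{2^j-1}\epsilon_{jl}\Delta_{jl}.
$$

For any signs,
$$
|s(t)-s(t')|\le2c_\alpha\sum_j2^{-j\alpha}\min\{1,2^j|t-t'|\}.
$$
For small $c_\alpha$, the function $s$ is therefore bounded by $1$ and $\alpha$-Hölder with constant $1$.

The variable $Z_{jl}=h\sum_i\Delta_{jl}(t_i)\sin\xi_i$ satisfies $\mathbb EZ_{jl}^2\asymp h2^{-j}$ and $\|Z_{jl}\|_4\le C\|Z_{jl}\|_2$. By Hölder's inequality, $\mathbb E|Z_{jl}|\asymp(h2^{-j})^{1/2}$. With $\epsilon_{jl}=\operatorname{sign}Z_{jl}$, the frozen value is $G(Z)$ for $Z=c_\alpha\sum_{j,l}2^{-j\alpha}|Z_{jl}|$, and

$$
\mathbb EZ\asymp\|Z\|_2\asymp h^{1/2}\sum_{0\le j\le\log_2(n/4)}2^{j(1/2-\alpha)}.
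$$

The right side has the claimed order and tends to zero. Apply (6.1). ∎

### 6.2. A representation common to all systems

Let $P_{t,u}$ be the transition kernel of one step of (2.1) when the sampler is evaluated at time $t$ with noise $u$. Let $\bar P_t=\mathbb EP_{t,\xi_0}$, and let $P^0$ be the kernel of one step with zero drift. For a Markov kernel $Q$, write $\operatorname{Var}_Qf=Qf^2-(Qf)^2$.

We treat two cases together.

- **Case (S).** The class is $\mathfrak S_{\rm st}$ and $Q=\bar P$. Constants depend only on $d,k,\Lambda$.
- **Case (T).** The class is $\mathfrak S_\alpha$ with $\alpha>1/2$, and $Q=P^0$. Constants may also depend on $\alpha,T$.

The first lemma says that one step depends only weakly on its noise.

**Lemma 6.1.** There are $h_0,C_1>0$ with the following property. For $h\le h_0$, there are disjoint countable sets $\mathcal L_0,\mathcal L_1$, with $\mathcal L_0=\emptyset$ in case (S), and functions $\psi_l(t,u)$ that do not depend on the system, such that:

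(a) For $l\in\mathcal L_0$, $\psi_l$ does not depend on $u$. For $l\in\mathcal L_1$, $\mathbb E\psi_l(t,\xi_0)=0$. Moreover, $\sum_l\psi_l(t,u)^2<\infty$ for all $t,u$, and $\sum_l\mathbb E\psi_l(t,\xi_0)^2\le C_1h$.

(b) For each system there are linear operators $D_l$ on bounded Borel functions, not depending on $t$ or $u$, with
$$
P_{t,u}=Q+\sum_l\psi_l(t,u)D_l,\qquad\sum_l(D_lf)^2\le\operatorname{Var}_Qf .
$$

By the Cauchy–Schwarz inequality, the series in (b) converges in operator norm.

Let $K_r(x,\cdot)$ be the uniform law on the ball of radius $\sqrt{rh}$ around $x$. The second lemma gives a component shared by runs of different lengths.

**Lemma 6.2.** There are $\kappa\in(0,1/2]$, $t_*\in(0,1]$ and $C$ such that, for all integers $r\ge1$ with $4rh\le t_*$:

(a) $Q^q\ge2\kappa K_r$ whenever $r\le q\le2r$.

(b) $\int|y-x|^2\,Q^{4r}(x,dy)\le Crh$.

(c) If $g=\bar P_{t_i}\cdots\bar P_{t_{i+r-1}}g_0$ with $|g_0|\le1$, then $|g(x)-g(y)|\le C\big(\sqrt{rh}+|x-y|/\sqrt{rh}\big)$.

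Put $\vartheta=1-\kappa^2$. Given an integer $L\ge1$, define the scales

$$
L_j=\min\{\lceil\vartheta^{-j/2}\rceil,L\},\qquad j\ge1,
$$

and let $j_0$ be the first index with $L_j=L$. Note that $\sum_{v\le j}L_v\le CL_j$ for $j\le j_0$.

**Lemma 6.3.** Let $(S_j)_{j\ge1}$ have independent increments, with $S_1=0$. Suppose that $S_{j+1}-S_j$ is set to zero with probability $\vartheta$, and is otherwise the difference of two independent uniform variables on $\{0,\dots,L_j\}$. Then, for $j\le j'$,

$$
L_{j'}\,\mathbf P(S_{j'}=S_j)\le2L_j\vartheta^{(j'-j)/2}+C_\kappa\big(1+(j'-\max\{j,j_0\})_+\big)^{-1/2}.
$$

Now fix a window of $N\le n$ consecutive steps, and renumber them $0,\dots,N-1$. For a system, a point $x$ and a bounded Borel $f$, set

$$
F(\xi)=P_{t_0,\xi_0}\cdots P_{t_{N-1},\xi_{N-1}}f(x).
$$

Let $F=\sum_IF_I$ be its Hoeffding decomposition over the sets $I$ of steps. It is the unique decomposition in which $F_I$ depends only on $(\xi_i)_{i\in I}$ and has mean zero in each of these variables. In particular, $F_\emptyset=\mathbb EF$ and $F_{\{i\}}=\mathbb E[F\mid\xi_i]-\mathbb EF$. Let $\delta(i)=\min\{i+1,N-i\}$ be the distance of step $i$ from the ends of the window.

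**Proposition 6.1.** There are $\tau\in(0,t_*/16]$ and $c,C>0$ such that the following holds when $h\sqrt T\le c$ and $L=\lfloor\tau/h\rfloor$.

For each window there are a Hilbert space $\mathbb H$ and $\mathbb H$-valued functions $\Phi_I(\xi)$, orthogonal in $L^2$, that do not depend on the system, on $x$ or on $f$. For each system, $x$ and $f$, there is $V\in\mathbb H$ with

$$
\|V\|^2\le Q^Nf^2(x),\qquad F_I(\xi)=\langle V,\Phi_I(\xi)\rangle\quad\text{for all }I\text{ and }\xi. \tag{6.2}
$$

Furthermore,

$$
\sum_{|I|\ge2}\mathbb E\|\Phi_I\|^2\le Ch\sqrt T, \tag{6.3}
$$

and, for $1\le r\le N\wedge L$,

$$
\sum_{i:\,\delta(i)\ge r}\mathbb E\|\Phi_{\{i\}}\|^2\le Ch\Big(1+\log\frac{N\wedge L}{r}+\sqrt{N/L}\Big). \tag{6.4}
$$

*Proof.* The constants $\tau$ and $c$ are fixed in Step 4. We take $c\le\min\{h_0,\tau\}$, so that Lemma 6.1 applies and $L\ge\tau/(2h)$.

**Step 1: splitting one block.** Add a label $0$, with $D_0=Q$ and $\psi_0=1$. Lemma 6.1 then gives $\sum_l(D_lf)^2\le Qf^2$, where the sum runs over all labels.

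Consider a block of $q$ steps starting at step $i$. For a string of labels $\mathbf l=(l_0,\dots,l_{q-1})$, put

$$
D_{\mathbf l}=D_{l_0}\cdots D_{l_{q-1}},\qquad\psi_{\mathbf l}=\prod_{s=0}^{q-1}\psi_{l_s}(t_{i+s},\xi_{i+s}).
$$

The transition kernel of the block is $Q^q+\sum_{\mathbf l\ne\mathbf 0}\psi_{\mathbf l}D_{\mathbf l}$. Iterating the one-step inequality gives $\sum_{\mathbf l}(D_{\mathbf l}f)^2\le Q^qf^2$, that is,

$$
\sum_{\mathbf l\ne\mathbf 0}(D_{\mathbf l}f)^2\le\operatorname{Var}_{Q^q}f .
$$

Suppose $r\le q\le2r$ with $r\le L$. By Lemma 6.2(a), $R=(Q^q-\kappa K_r)/(1-\kappa)$ is a Markov kernel, and $Q^q\le2(1-\kappa)R$. A variance is a minimum of second moments, so $\operatorname{Var}_{Q^q}f\le2(1-\kappa)\operatorname{Var}_Rf$.

Set $A_{\mathbf 0}=R$ and $\chi_{\mathbf 0}=1$. For $\mathbf l\ne\mathbf 0$, set

$$
A_{\mathbf l}=\frac{D_{\mathbf l}}{\sqrt{2(1-\kappa)}},\qquad\chi_{\mathbf l}=\sqrt{\frac2{1-\kappa}}\;\psi_{\mathbf l}.
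$$

Then $|\chi_{\mathbf l}|\le2|\psi_{\mathbf l}|$, and

$$
\text{block kernel}=\kappa K_r+(1-\kappa)\sum_{\mathbf l}\chi_{\mathbf l}A_{\mathbf l},\qquad\sum_{\mathbf l}(A_{\mathbf l}f)^2\le Rf^2. \tag{6.5}
$$

The operators $A_{\mathbf l}$ depend on $q$ and $r$, but not on the position of the block or on $\xi$. The kernel $K_r$ does not depend on $q$ either.

**Step 2: a random partition of the window.** Let $J\ge0$ be maximal with $3\sum_{j\le J}L_j\le N$. Let $U_1,\dots,U_J$ be independent, with $U_j$ uniform on $\{0,\dots,L_j\}$. Cut the window, from left to right, into blocks of lengths

$$
L_1+U_1,\ \dots,\ L_J+U_J,\quad N-3\sum_{j\le J}L_j,\quad 2L_J-U_J,\ \dots,\ 2L_1-U_1 .
$$

The two blocks that involve $U_j$ form *level* $j$, and the middle block forms level $J+1$. Level $j$ contains a deterministic number $n_j\le3L_j$ of steps.

Declare each block other than the middle one *erased*, independently, with probability $\kappa$. Call a level $j\le J$ *hidden* if both of its blocks are erased. We write $\mathbf P$ and $\mathbf E$ for this auxiliary randomness. Let $\mathcal W$ be the finite $\sigma$-algebra generated by the erasure pattern and by the $U_j$ of the levels that are not hidden.

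Call the positions within the unerased blocks *slots*. The lengths of these blocks are $\mathcal W$-measurable, so the ordered set of slots is too. The step that occupies a given slot also depends on the hidden $U_j$.

Apply (6.5) with $r=L_j$ to each block of level $j\le J$. On the middle block use $A_{\mathbf l}=D_{\mathbf l}$ and $\chi_{\mathbf l}=\psi_{\mathbf l}$. Multiplying out gives

$$
F(\xi)=\mathbf E\sum_{\mathbf l}V_{\mathbf l}\,\chi_{\mathbf l}.
$$

Here $\mathbf l$ ranges over the labelings of all slots, and $\chi_{\mathbf l}$ is the product of the coefficients of the unerased blocks. The number $V_{\mathbf l}$ is obtained by applying to $f$ the ordered product of the corresponding operators $K$ and $A$, and evaluating at $x$. By Step 1, $V_{\mathbf l}$ is $\mathcal W$-measurable and does not depend on $\xi$.

Let $\mathbb H$ be the space of $\mathcal W$-measurable families $(v_{\mathbf l})$ with finite norm $\|v\|^2=\mathbf E\sum_{\mathbf l}v_{\mathbf l}^2$. Apply the inequalities of Step 1 and $(K_rg)^2\le K_rg^2$ block by block, from left to right. Then average over the erasures, using $\kappa K_r+(1-\kappa)R=Q^q$. This gives $\|V\|^2\le Q^Nf^2(x)$.

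Let $I(\mathbf l)$ be the set of steps whose slots carry a label in $\mathcal L_1$. Define

$$
(\Phi_I)_{\mathbf l}=\mathbf E\big[\chi_{\mathbf l}\mathbf 1_{\{I(\mathbf l)=I\}}\mid\mathcal W\big].
$$

Then $F=\sum_I\langle V,\Phi_I\rangle$, and all series converge absolutely by the Cauchy–Schwarz inequality. By Lemma 6.1(a), $\Phi_I$ depends only on $(\xi_i)_{i\in I}$ and is centered in each of these variables. This proves orthogonality. Uniqueness of the Hoeffding decomposition gives (6.2).

**Step 3: two copies of the partition.** Let $U'$ be obtained from $U$ by redrawing the $U_j$ of the hidden levels. Given $\mathcal W$, the vectors $U$ and $U'$ are independent and identically distributed. Marking the second copy by primes, we have

$$
\|\Phi_I\|^2=\mathbf E\sum_{\mathbf l}\chi_{\mathbf l}\chi'_{\mathbf l}\,\mathbf 1_{\{I(\mathbf l)=I'(\mathbf l)=I\}}.
$$

Between the two copies, every slot of level $j$ is displaced by

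$$
S_j=\sum_{v<j}(U_v-U'_v).
$$

For a left block or the middle block, this follows by counting steps from the left end. For a right block, count from the right end. The walk $S$ is the one in Lemma 6.3.

Let $\mathcal O$ be the set of steps that lie, in the first copy, in a level with $S_j=0$. Both maps from slots to steps are increasing. So $I(\mathbf l)=I'(\mathbf l)=I$ forces them to agree on the slots labeled in $\mathcal L_1$, and hence forces $I\subset\mathcal O$.

Put $\eta=4C_1h$. Sum over the labels and take the expectation in $\xi$. Each step in $I$ contributes a factor of at most $\eta$. Every other slot contributes $1$ in case (S). In case (T) it contributes at most $1+\eta$, by the Cauchy–Schwarz inequality, and $(1+\eta)^N\le e^{4C_1T}$. In both cases,

$$
\mathbb E\|\Phi_I\|^2\le C\,\eta^{|I|}\,\mathbf P(I\subset\mathcal O). \tag{6.6}
$$

**Step 4: proof of (6.3).** All level indices below are at most $J+1$. At most $N/L$ of them exceed $j_0$. Put $p_j=\mathbf P(S_j=0)$ and $M=j_0+\sqrt{N/L}$. Lemma 6.3 gives

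$$
L_jp_j\le C\big(1+(j-j_0)_+\big)^{-1/2},\qquad\sum_{j'>j}L_{j'}\mathbf P(S_{j'}=S_j)\le C_2(L_j+M), \tag{6.7}
$$

where $C_2\ge1$ depends only on $\kappa$.

Choose $\tau$ so small that $24C_1C_2\tau\le1/4$, which gives $6C_2\eta L\le1/4$. We have $M\le C(\log(1/h)+\sqrt T)$, so we can then choose $c$ such that $6C_2\eta M\le1/4$.

Let $a_j=(1+\eta)^{n_j}-1$. Since $\eta n_j\le1$,

$$
a_j\le6\eta L_j,\qquad a_j-\eta n_j\le9\eta^2L_j^2 .
$$

Consequently,

$$
\rho_j:=\sum_{j'>j}a_{j'}\mathbf P(S_{j'}=S_j)\le6C_2\eta(L_j+M)\le\frac12 .
$$

Expand the product below and use the independence of the increments of $S$:

$$
\begin{aligned}
\sum_{|I|\ge2}\eta^{|I|}\mathbf P(I\subset\mathcal O)
&=\mathbf E\Big[\prod_j\big(1+a_j\mathbf 1_{\{S_j=0\}}\big)-1-\eta|\mathcal O|\Big]\\
&\le\sum_jp_j(a_j-\eta n_j)+\sum_jp_ja_j\rho_j\sum_{s\ge0}2^{-s}\\
&\le C\eta^2\sum_jL_jp_j\,(L_j+M).
\end{aligned}
$$

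By (6.7), $\sum_jL_jp_j\le CM$ and $\sum_jL_j^2p_j\le CL(1+\sqrt{N/L})$. The last line is therefore at most

$$
C\big(h\sqrt T+h^2\log^2(1/h)+h^2T\big)\le Ch\sqrt T .
$$

Together with (6.6), this proves (6.3).

**Step 5: proof of (6.4).** A step $i$ in level $j$ satisfies $\delta(i)\le3\sum_{v\le j}L_v$. If $\delta(i)\ge r$ and $j\le j_0$, this forces $L_j\ge c'r$ for a constant $c'>0$.

Among the levels $j\le\min\{j_0,J+1\}$, all but the last satisfy $L_j\asymp\vartheta^{-j/2}$ and $L_j\le N\wedge L$. So at most $C(1+\log((N\wedge L)/r))$ of them can contain such a step. By (6.7), each contributes at most $n_jp_j\le C$ to $\sum_{\delta(i)\ge r}\mathbf P(i\in\mathcal O)$. The levels $j>j_0$ contribute at most $C\sqrt{N/L}$ in total. Now apply (6.6). ∎

### 6.3. Proofs of the upper bounds in Theorems 4.1 and 4.2

We may assume $h\sqrt T\le c$, since otherwise the bound $\Gamma\le\Gamma^{\rm TV}\le2$ suffices. Apply Proposition 6.1 to all $n$ steps, with $x=x_0$. Then $F=\mathbb E^Wf(X_T)$ and $\|V\|\le1$. For any collection $\mathcal I$ of sets of steps, orthogonality gives

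$$
\mathbb E\sup\Big|\sum_{I\in\mathcal I}F_I\Big|^2\le\mathbb E\Big\|\sum_{I\in\mathcal I}\Phi_I\Big\|^2=\sum_{I\in\mathcal I}\mathbb E\|\Phi_I\|^2, \tag{6.8}
$$

where the supremum is over systems, initial states and rewards. Taking all nonempty $I$, and $r=1$ in (6.4), proves the bound on $\Gamma^{\rm TV}$.

It remains to remove the logarithm when $f$ is Lipschitz. Let $r_*$ be the largest power of two not exceeding $L$. By (6.3), (6.4) and (6.8), the terms with $|I|\ge2$ and the singletons with $\delta(i)\ge r_*$ contribute at most $Ch^{1/2}T^{1/4}$ to $\|\Gamma\|_2$.

Note that $n\ge16L$. For $r=1,2,4,\dots,r_*/2$, group the remaining singletons as

$$
F_r^-=\sum_{r\le i+1<2r}F_{\{i\}},\qquad F_r^+=\sum_{r\le n-i<2r}F_{\{i\}}.
$$

*The steps near time $0$.* Let $g=\bar P_{t_{4r}}\cdots\bar P_{t_{n-1}}f$. The components in $F_r^-$ equal those of the window of the first $4r$ steps, with test function $g-g(x_0)$. Apply Lemma 6.2(c) with $\lceil\sqrt{rL}\rceil$ steps, whose duration is comparable to $(rh)^{1/2}$. Together with Lemma 6.2(b), this gives

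$$
Q^{4r}\big[(g-g(x_0))^2\big](x_0)\le C(rh)^{1/2}.
$$

The steps in question have $\delta(i)\ge r$ within this window. Proposition 6.1 for the window therefore yields

$$
\big\|\sup|F_r^-|\big\|_2\le Ch^{1/2}(rh)^{1/4}.
$$

*The steps near time $T$.* Use the window of the last $4r$ steps, with starting point $y$ and test function $f-f(y)$. By Lemma 6.2(b), $\|V\|^2\le Crh$ for every $y$. The variable $F_r^+$ is the average of the corresponding components over $y$, under the unconditional law of $X_{t_{n-4r}}$. Hence

$$
\big\|\sup|F_r^+|\big\|_2\le Ch^{1/2}(rh)^{1/2}.
$$

Since $r_*h\le1$, these bounds sum over dyadic $r$ to at most $Ch^{1/2}$. Thus $\|\Gamma\|_2\le Ch^{1/2}T^{1/4}$. Case (S) gives Theorem 4.2, and case (T) gives Theorem 4.1(1). ∎

### 6.4. Proofs of Proposition 4.1 and Corollaries 5.1 and 5.2

*Proof of Proposition 4.1.* For $h>h_0$, use Jensen's inequality. Otherwise let $v_i=Q^{n-i}f$, with $Q=\bar P$, and let $\mu_i^\xi$ be the law of $X_{t_i}$ given $\xi$. Then

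$$
\mathbb E^Wf(X_T)-\mathbb Ef(X_T)=\sum_i\mu_i^\xi(P_{t_i,\xi_i}-Q)v_{i+1}
$$

is a sum of martingale differences. By Jensen's inequality and Lemma 6.1, its second moment is at most

$$
C_1h\sum_iQ^i\big[\operatorname{Var}_Qv_{i+1}\big](x_0)=C_1h\operatorname{Var}\big(f(X_T)\big).\qquad∎
$$

The next lemma adapts the analysis of the Euler scheme by Bencheikh and Jourdain [4].

**Lemma 6.4.** Under the assumptions of Corollary 5.1, the total variation distance between the laws of $X_T$ and $\widetilde X_T$ is at most $Ch^{1/2}$, uniformly in $\phi\in\Pi$.

*Proof of Corollary 5.1.* Add Theorem 4.1(1) and Lemma 6.4. For the last claim, compare $J$ with $\tilde J$ at $\hat\phi$ and at an arbitrary competitor. ∎

*Proof of Corollary 5.2.* The process $\varsigma^{-2}X_{\varsigma^2s}$ has unit volatility, horizon $\varsigma^{-2}$ and mesh $h\varsigma^{-2}$. Condition H.2 is unchanged by this rescaling of the state, and the rewards become $1$-Lipschitz. Apply Proposition 4.1 and Theorem 4.2, whose lower bound uses $\sigma=I$. ∎

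## Appendix A. Proofs of Lemmas 6.1–6.4

Let $Y$ solve $dY=\sigma(Y)\,dW$ with $Y_0=x$.

*Proof of Lemma 6.1.* Put $\theta_s=\sigma(Y_s)^{-1}\beta(t,Y_s,x,u)$ and

$$
Z_{t,u}=\int_0^h\theta_s\cdot dW_s-\frac12\int_0^h|\theta_s|^2ds,\qquad\mathcal E_{t,u}=e^{Z_{t,u}}.
$$

By Girsanov's theorem, for any constant $z$,

$$
\varphi_{f,x}(t,u):=P_{t,u}f(x)-P^0f(x)=\mathbb E\big[(\mathcal E_{t,u}-1)(f(Y_h)-z)\big]. \tag{A.1}
$$

By H.2, dominated convergence and the Burkholder–Davis–Gundy inequality, $u\mapsto Z_{t,u}$ is $C^m$ with values in every $L^p$, $p<\infty$. For $|\nu|\le m$ and $h\le1$,

$$
\|\partial_u^\nu Z_{t,u}\|_p\le C_p\sqrt h\,(1+|u|)^2,\qquad\|e^{\pm Z_{t,u}}\|_p\le e^{C_ph(1+|u|)^2}.
$$

For small $h$, the chain rule and Hölder's inequality then give

$$
\|\partial_u^\nu(\mathcal E_{t,u}-1)\|_4\le C\sqrt h\,e^{|u|^2/16}. \tag{A.2}
$$

Under H.3, the same computation bounds $\|\partial_u^\nu(\mathcal E_{t,u}-\mathcal E_{t',u})\|_4$ by $C\sqrt h\,e^{|u|^2/16}|t-t'|^\alpha$.

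Take $z=Qf(x)$. We claim that

$$
\|f(Y_h)-z\|_{4/3}^2\le C\operatorname{Var}_Qf(x). \tag{A.3}
$$

This is immediate when $Q=P^0$. When $Q=\bar P$, let $\bar{\mathcal E}$ be the Gaussian average of $\mathcal E_{t,u}$ over $u$. Jensen's inequality gives $\mathbb E\bar{\mathcal E}^{-2}\le C$ for small $h$. Then (A.3) follows from

$$
\|f(Y_h)-z\|_{4/3}\le\|(f(Y_h)-z)\bar{\mathcal E}^{1/2}\|_2\,\|\bar{\mathcal E}^{-1/2}\|_4 .
$$

Let $\mathcal H$ be the weighted Sobolev space with squared norm $\sum_{|\nu|\le m}\int|\partial^\nu\varphi|^2e^{-|u|^2/4}du$. In case (S), set $H=\mathcal H$. In case (T), fix $\alpha'\in(1/2,\alpha)$ and set $H=W^{\alpha',2}(0,T;\mathcal H)$, so that

$$
C^\alpha([0,T];\mathcal H)\subset H\subset C([0,T];\mathcal H)
$$

with continuous inclusions. In both cases, (A.1)–(A.3) give

$$
\|\varphi_{f,x}\|_H^2\le C_0h\operatorname{Var}_Qf(x).
$$

Since $m>k/2$, the Sobolev embedding on the unit ball around $u$ gives $|\varphi(t,u)|^2\le Ce^{|u|^2/3}\|\varphi\|_H^2$. An orthonormal basis $(e_l)$ of $H$ therefore satisfies

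$$
\sum_le_l(t,u)^2\le Ce^{|u|^2/3},
$$

and the right side is integrable against the law of $\xi_0$.

Set $D_lf(x)=(C_0h)^{-1/2}\langle\varphi_{f,x},e_l\rangle_H$. This is Borel in $x$, because point evaluations span a dense subspace of the dual of $H$. By Parseval's identity,

$$
\sum_l(D_lf)^2\le\operatorname{Var}_Qf,\qquad P_{t,u}=P^0+(C_0h)^{1/2}\sum_le_l(t,u)D_l .
$$

Write $\bar e_l(t)=\mathbb Ee_l(t,\xi_0)$. In case (S), subtract the average of the last identity and take $\psi_l=(C_0h)^{1/2}(e_l-\bar e_l)$. In case (T), use each operator $D_l/\sqrt2$ twice. Its coefficient in $\mathcal L_0$ is $(2C_0h)^{1/2}\bar e_l$, and its coefficient in $\mathcal L_1$ is $(2C_0h)^{1/2}(e_l-\bar e_l)$. ∎

*Proof of Lemma 6.2.* We use the classical heat kernel bounds under H.1; see, for example, [12]. Let $\gamma_t$ be the density of $\mathcal N(0,tI)$. For $t\le1$, the transition density of $Y$ satisfies

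$$
\begin{gathered}
p_t(x,y)+\sqrt t\,|\nabla_xp_t(x,y)|\le C\gamma_{Ct}(y-x),\\
p_t(x,y)\ge ct^{-d/2}\quad\text{if }|y-x|\le\sqrt t,
\end{gathered}
\tag{A.4}
$$

with constants depending only on $d,\Lambda$.

Let $\beta_s$ be the drift of (2.1) evaluated along $Y$, with fresh noise, and let $\mathcal E_s$ be the Girsanov density. Condition on $\xi$ and apply Jensen's inequality to the time integral of $|\beta_s|^2$. For $2\le p\le4d$ and $s\le t_*$, with $t_*$ small, this gives

$$
\mathbb E\mathcal E_s^p\le\mathbb Ee^{Cs(1+|\xi_0|)^2}\le1+Cs. \tag{A.5}
$$

In particular, $\|\mathcal E_s\beta_s\|_{2d}\le C$.

Let $t=qh\le t_*$. By Itô's formula, in case (S) the measure $Q^q(x,\cdot)$ has a density that differs from $p_t(x,y)$ by at most

$$
\int_0^t\mathbb E\big[\mathcal E_s|\beta_s|\,|\nabla_xp_{t-s}(Y_s,y)|\big]ds .
$$

From (A.4), we have $\gamma_{C(t-s)}\le C(t-s)^{-d/2}$ and $\mathbb E\gamma_{C(t-s)}(y-Y_s)\le Ct^{-d/2}$. Hölder's inequality with exponents $2d$ and $2d/(2d-1)$ bounds the integral by

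$$
C\int_0^t(t-s)^{-3/4}\,t^{1/4-d/2}ds\le Ct^{(1-d)/2}.
$$

After decreasing $t_*$, the density is thus at least $(c/2)t^{-d/2}$ on the ball of radius $\sqrt t$ around $x$. Since $rh\le t\le2rh$, this proves (a) in case (S). Case (T) follows directly from (A.4).

Part (b) follows from the bounds on $\sigma$ and $\mathbb E|\beta_s|^2$. For (c), taking $p=2$ in (A.5) gives $\|g-(P^0)^rg_0\|_\infty\le C\sqrt{rh}$. By (A.4), $(P^0)^rg_0$ has Lipschitz constant at most $C/\sqrt{rh}$. ∎

*Proof of Lemma 6.3.* Call an increment *active* if it is drawn as a difference of uniforms. For $v\le j'$ we have $L_{j'}\le2\vartheta^{-(j'-v)/2}L_v$. Conditioning on the last active increment between $j$ and $j'$ gives

$$
\begin{aligned}
L_{j'}\mathbf P(S_{j'}=S_j)
&\le L_{j'}\vartheta^{j'-j}+\sum_{v=j}^{j'-1}\vartheta^{j'-1-v}\frac{L_{j'}}{L_v+1}\\
&\le2L_j\vartheta^{(j'-j)/2}+C_\kappa .
\end{aligned}
\tag{A.6}
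$$

This is the claim when $j'\le j_1:=\max\{j,j_0\}$.

Otherwise let $r=j'-j_1$, and let $B$ be the number of active increments between $j_1$ and $j'$. It is binomial with parameters $r$ and $\kappa^2$, so $\mathbf E[B^{-1/2};B\ge1]\le C_\kappa r^{-1/2}$.

A sum of $B\ge1$ independent uniform variables on $\{0,\dots,L\}$ has point masses at most $C/(L\sqrt B)$ [11]. The event $\{B\ge1\}$ therefore contributes at most $C_\kappa r^{-1/2}$ to $L\,\mathbf P(S_{j'}=S_j)$. The event $\{B=0\}$ contributes $\vartheta^rL\,\mathbf P(S_{j_1}=S_j)$. Bounding this last term by (A.6) completes the proof. ∎

*Proof of Lemma 6.4.* Let $H_s$ be the heat semigroup, and let $|g|\le1$, so that $\|\nabla^jH_sg\|_\infty\le C_js^{-j/2}$. For a process with unit volatility and drift $\beta_s$, Itô's formula gives

$$
\mathbb Eg(X_t)=H_tg(x_0)+\int_0^t\mathbb E\big[\beta_s\cdot\nabla H_{t-s}g(X_s)\big]ds. \tag{A.7}
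$$

We claim that at grid times $t$, both $X$ and $\widetilde X$ satisfy

$$
\mathbb Eg(X_t)=H_tg(x_0)+h\sum_{t_i<t}\mathbb E\big[\tilde b(t_i,X_{t_i})\cdot\nabla H_{t-t_i}g(X_{t_i})\big]+O(\sqrt h). \tag{A.8}
$$

For $X$ and $s\in(t_i,t_{i+1})$, first replace $X_s$ by $X_{t_i}$ inside $b$. This costs $C\sqrt h\,(t-s)^{-1/2}$. Next replace $X_s$ by $X_{t_i}+W_s-W_{t_i}$ inside $\nabla H_{t-s}g$. This costs

$$
C\min\{h(t-s)^{-1},(t-s)^{-1/2}\}\le C\sqrt h\,(t-s)^{-3/4}.
$$

Averaging over $\xi_i$ and the Brownian increment gives (A.8).

For $\widetilde X$, note that for $0\le\delta\le h$,

$$
\|\nabla H_{v+\delta}g-\nabla H_vg\|_\infty\le C\min\{v^{-1/2},hv^{-3/2}\},
$$

and the right side has integral $O(\sqrt h)$ in $v$. Comparing (A.7) at times $s$ and $t_i$ shows that the laws of $\widetilde X_s$ and $\widetilde X_{t_i}$ differ by at most $C\sqrt{h/s}$ in total variation. In (A.7) we may therefore replace, in turn, the law of $\widetilde X_s$, the drift $\tilde b(s,\cdot)$ and the function $\nabla H_{t-s}g$ by their values at $s=t_i$. The total cost is $O(\sqrt h+h^\alpha)$, which proves (A.8).

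Let $e_j$ be the total variation distance between the two laws at time $t_j$. Subtracting the two versions of (A.8) gives

$$
e_j\le C\sqrt h+Ch\sum_{i<j}(t_j-t_i)^{-1/2}e_i .
$$

Multiply by $e^{-\lambda t_j}$ and take the maximum over $j$. For $\lambda$ large, the sum is absorbed into the left side, so $e_n\le C\sqrt h$. ∎
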